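# Exact High-Confidence Frontiers for Regret Minimization and Best Arm Identification in Lexicographic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A lexicographic bandit algorithm is judged by its regret on each objective and by its probability of recommending the wrong arm. We ask which combinations of these can be guaranteed with high confidence. For arbitrary prior knowledge, and arbitrary instance-dependent regret bounds that hold for every $\delta$ and are concave in $\log(1/\delta)$, the answer is decided by a deterministic game with one round. The criterion is necessary and sufficient, leading constant included, once $\log(1/\delta)\gg Km\log T$ for $K$ arms, $m$ objectives and horizon $T$. It remains exact for joint regret and identification guarantees of power-law form with sublinear error exponents. For linear error exponents it is accurate within a factor of two, and we prove that this factor cannot be improved. Finally, we solve the game under the lexicographic trade-off assumption. An explicit matrix of interactions among objectives gives the exact frontier of worst-case exponential regret tails for two objectives, and for any number of objectives under a monotonicity condition.

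## 1 Introduction

In a stochastic multi-armed bandit, a learner repeatedly pulls one of $K$ arms with unknown mean rewards. Two goals organize the subject. Regret minimization (RM) asks the learner to lose little reward while learning (Lai and Robbins 1985). Best arm identification (BAI) asks it to name the optimal arm at the end (Audibert, Bubeck, and Munos 2010).

Many applications have several objectives of unequal importance, as when a treatment must be safe before its cost is considered. Lexicographic bandits model this by ranking the objectives (Hüyük and Tekin 2021). Xue et al. (2025) gave the first algorithms that address RM and BAI together in this setting. They proved high-probability upper bounds and asked for lower bounds that reflect how the objectives interact.

Exact theories exist for expected costs (Lai and Robbins 1985; Garivier and Kaufmann 2016; Xue et al. 2026). They estimate the instance and then follow the best allocation for the estimate, disregarding the rare runs on which the estimate is misleading. A high-confidence guarantee is a statement about precisely those runs. This leads to the question:

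<p align="center"><i>Which high-confidence guarantees for RM and BAI can a single algorithm achieve?</i></p>

We answer it by comparison with a game in which the learner is first shown apparent means for all arms, and then chooses one allocation and one recommendation. The contributions are as follows.

- **An exact criterion for regret tails.** A family of concave regret bounds is attainable if and only if this game can be won, up to an explicit lower-order term (Theorems 1 and 2). Both directions are non-asymptotic, and the class of instances is arbitrary. The algorithm, **FadeTrack**, follows the solution of the game while gradually forgetting old rewards.
- **The sharp price of identification.** FadeTrack also achieves half of the game's error exponent. In general no algorithm achieves a larger fraction (Theorem 3). Thus the oracle rate of Komiyama, Tsuchiya, and Honda (2022) is unattainable in general, and the factor-two theorem of Komiyama, Jang, and Honda (2025) is tight.
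- **An exact joint frontier.** With a rarely used playoff, **FadeTrack-PO** removes the factor of two for sublinear error exponents (Theorem 4 and Corollary 1).
- **Interactions in closed form.** Under the assumption of Xue et al. (2025), regret bounds $A_i+G_i\log(1/\delta)$ are governed by the inequalities $A_iG_j\ge (K-1)T\,H_{ij}$ for an explicit matrix $H$ (Theorem 5 and Corollary 2).

| Work | Model | Regret | Identification |
|---|---|---|---|
| Simchi-Levi et al. (2023) | one objective | order of the tail exponent | – |
| Foster et al. (2021, 2023) | general | worst case, up to estimation complexity and logarithms | – |
| Komiyama et al. (2025) | one objective | – | within a factor of 2 |
| Xue et al. (2025) | lexicographic | upper bounds | upper bounds |
| This paper | any class of means | exact criterion for concave bounds | factor 2 is sharp; exact in Corollary 1 |

*Table 1: Comparison with earlier results. "Exact" means to first order at high confidence.*

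## 2 Preliminaries

There are $K\ge2$ arms, $m\ge1$ objectives and $T\ge K$ rounds. An instance $\mu\in\mathcal U=([0,1]^m)^K$ gives each arm a mean vector $\mu(a)$. In round $t$ the learner pulls $a_t$ and observes $r_t=\mu(a_t)+\xi_t$, where

$$\mathbb E\big[e^{\langle y,\xi_t\rangle}\mid \text{past},a_t\big]\le e^{\|y\|^2/2}\qquad(y\in\mathbb R^m).\tag{1}$$

After round $T$ it recommends an arm $\hat a$. Norms are Euclidean. All our lower bounds already hold for standard Gaussian noise.

An arm $a_*=a_*(\mu)$ is *lex-optimal* if its mean vector is lexicographically largest. The gap and the regret on objective $i$ are

$$\Delta^i_\mu(a)=\mu^i(a_*)-\mu^i(a),\qquad R^i=\sum_{t=1}^T\Delta^i_\mu(a_t).$$

Prior knowledge is an arbitrary set $\mathcal M\subseteq\mathcal U$ that contains the true instance. The trade-off assumption of Xue et al. (2025) is described by the closed cone

$$\mathcal C_\lambda=\Big\{d\in\mathbb R^m:\ d_1\ge0,\ \ -d_i\le\lambda\max_{j<i}d_j\ \text{ for } i\ge2\Big\},\qquad\lambda\ge0.$$

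The class $\mathcal M_\lambda$ consists of the instances with an arm $a$ such that $\mu(a)-\mu(b)\in\mathcal C_\lambda$ for all $b$. Such an arm is lex-optimal. Knowing the number of ties at each priority level, or not knowing $\lambda$, corresponds to other choices of $\mathcal M$.

**Definition 1 (Guarantee).** A guarantee $(B,E)$ assigns to each $\mu\in\mathcal M$ continuous, concave, nondecreasing functions $B^i_\mu:[0,\infty)\to[0,\infty)$ and a number $E(\mu)\ge0$. We require $E(\mu)=0$ if the lex-optimal arm is not unique. The guarantee is *attainable* if one algorithm satisfies, for all $\mu\in\mathcal M$, $i\in[m]$ and $L\ge0$,

$$\mathbb P_\mu\big(R^i>B^i_\mu(L)\big)\le e^{-L},\qquad \mathbb P_\mu(\hat a\ne a_*)\le e^{-E(\mu)}.$$

Here $L$ stands for $\log(1/\delta)$. The definition covers all bounds $a+b\sqrt L+cL$ whose nonnegative coefficients depend on $\mu$, $i$ and $T$.

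For a probability vector $w$ on the arms, write

$$\Delta^i_\mu(w)=\sum_a w_a\Delta^i_\mu(a),\qquad D_w(\nu,\mu)=\frac12\sum_a w_a\|\nu(a)-\mu(a)\|^2.$$

**Definition 2 (One-round feasibility).** A guarantee is *feasible* if for every $\nu\in\mathcal U$ there are a probability vector $w$ and an arm $J$ such that, for all $\mu\in\mathcal M$ and $i\in[m]$,

$$T\Delta^i_\mu(w)\le B^i_\mu\big(TD_w(\nu,\mu)\big),\qquad J\ne a_*(\mu)\ \Rightarrow\ TD_w(\nu,\mu)\ge E(\mu).\tag{2}$$

The point $\nu$ need not belong to $\mathcal M$. For fixed $\nu$ and $J$, the constraints are convex in $w$. The triples $(\nu,w,J)$ satisfying (2) form a compact set, so a feasible guarantee has a Borel solution map $\pi(\nu)=(w,J)$.

Finally, fix $\varepsilon\in(0,1)$ and define the increasing affine map

$$\phi(L)=\frac{(1+\varepsilon)L+\Gamma}{1-\varepsilon},\qquad\Gamma=\frac{Km}{\varepsilon}\log(eT).$$

It measures the slack in our results. When $L\gg Km\log T$, a suitable $\varepsilon$ gives $\phi(L)=L+O(\sqrt{LKm\log T})$.

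## 3 Related Work

We discuss RM, BAI, their combination, and multi-objective bandits (MOB).

**RM.** Algorithms with optimal expected regret can have heavy regret tails (Fan and Glynn 2024; Panda and Agrawal 2026). Simchi-Levi, Zheng, and Zhu (2023) determined the polynomial order of the best trade-off between mean and tail for one objective.

For a common affine bound, the regret part of (2) is a form of the decision-estimation coefficient of Foster et al. (2021). Applying the solution of such a game to an online estimate is their estimation-to-decisions principle. Their bounds, sharpened by Foster, Golowich, and Han (2023), do not determine leading constants. We supply an estimator, a sampling rule and a converse that lose nothing to first order.

**BAI.** With a fixed budget, adapting to the instance has an unavoidable cost (Carpentier and Locatelli 2016; Degenne 2023; Goldberger 2026). Komiyama, Tsuchiya, and Honda (2022) introduced the identification part of (2), proved that its value $R^{\rm go}$ bounds every attainable rate, and left its attainability open. Komiyama, Jang, and Honda (2025) showed that $R^{\rm go}/2$ can be approached. For scalar rewards, the identification parts of Theorems 1 and 2 are therefore known asymptotically. Vijayan (2025) treats finite classes through differential games and, as we recall, gives numerical evidence of a gap. Theorem 3 determines the largest possible gap.

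**RM and BAI.** Degenne et al. (2019) and Zhong, Cheung, and Tan (2023) study the tension between the two goals for one objective, with fixed confidence and a fixed budget respectively. Our criterion constrains the whole regret tail of every objective together with the error probability.

**MOB.** Hüyük and Tekin (2021) study lexicographic regret under several kinds of prior knowledge. On $\mathcal M_\lambda$, Xue et al. (2025) obtain regret $\widetilde O\big((1+\lambda+\dots+\lambda^{i-1})\sqrt{KT}\big)$ on objective $i$. Xue et al. (2026) characterize the expected sample complexity of fixed-confidence identification under general preferences.

## 4 Algorithms

Both algorithms take a solution map $\pi$ as input. They sample in the same way and differ in how they reach a recommendation.

### 4.1 Warm-up: FadeTrack

FadeTrack has two ingredients. First, the $n$-th reward of an arm enters its estimate with step size $1/(1+\varepsilon n)$ in place of $1/n$. Misleading early rewards therefore fade faster than in a sample mean. Second, a virtual clock converts allocations into pulls deterministically, because random sampling would have large deviations of its own.

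**Algorithm 1: FadeTrack**

1. For every arm set $\hat\nu(a)=(\frac12,\dots,\frac12)$, count $n(a)=0$, credit $q(a)=0$ and vote $v(a)=0$. Set the clock to $s=0$.
2. While $s<T$:
   - Let $(w,J)=\pi(\hat\nu)$ and $h=\min\{T-s,\ \min_{a:w_a>0}(1-q(a))/w_a\}$.
   - Increase $s$ and $v(J)$ by $h$, and each $q(a)$ by $hw_a$.
   - For each arm with $q(a)=1$, pull it and observe $r$. Reset $q(a)=0$, increase $n(a)$ by one, and set
   $$\hat\nu(a)\leftarrow\operatorname{clip}_{[0,1]^m}\Big(\hat\nu(a)+\frac{r-\hat\nu(a)}{1+\varepsilon n(a)}\Big).$$
3. Spend the remaining pulls, fewer than $K$, arbitrarily. Recommend an arm with the largest vote.

**Theorem 1.** *Suppose $(B,E)$ is feasible. For every $\mu\in\mathcal M$ and $L\ge0$, with probability at least $1-e^{-L}$, FadeTrack satisfies*

$$R^i\le B^i_\mu(\phi(L))+2K\qquad\text{for all }i\in[m].$$

*Moreover, $\mathbb P_\mu(\hat a\ne a_*)\le\exp\big(-\phi^{-1}(E(\mu)/2)\big)$.*

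**Remark 1.** Forgetting is what makes the slope of $\phi$ close to one. The cumulative squared error of sample means is a quadratic form in the noise whose norm tends to 4, the constant in Hardy's inequality. Our estimator is a decreasing-step relative of the least-mean-squares filter, whose $H^\infty$ and risk-sensitive optimality is due to Hassibi, Sayed, and Kailath (1996).

**Theorem 2.** *If $(B,E)$ is attainable, then $\big(B\circ\phi,\ \max\{0,\phi^{-1}(E)\}\big)$ is feasible.*

**Remark 2.** For regret, Theorems 1 and 2 say that attainability and feasibility coincide, up to replacing $L$ by $\phi(L)$ and adding $2K$. The proofs use only $|\Delta^i_\mu|\le1$, so they apply to any preference that selects a best arm.

The factor of two in identification cannot be reduced in general.

**Theorem 3.** *For every $\eta>0$ there are a finite class $\mathcal M$ with $m=1$ and unique best arms, and a constant $c>0$, with the following properties. The guarantee $B\equiv T$, $E\equiv cT$ is feasible for every $T$. Yet every sequence of algorithms satisfies*

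$$\limsup_{T\to\infty}\frac1T\log\frac1{\max_{\mu\in\mathcal M}\mathbb P_\mu(\hat a\ne a_*)}\le\Big(\frac12+\eta\Big)c.$$

**Remark 3.** In the framework of Komiyama, Tsuchiya, and Honda (2022), take the complexity measure equal to 1 on $\mathcal M$ and infinite elsewhere, so that other instances impose no requirement. The best attainable rate is then at most $(\frac12+\eta)R^{\rm go}$. The class is constructed for this purpose, and the theorem makes no claim about standard gap-based measures.

### 4.2 Improved Algorithm: FadeTrack-PO

The factor of two arises from split votes. A split is visible to the learner and is itself rare, so it can be settled with fresh samples. A similar device appears in almost-fixed-length hypothesis testing (Lalitha and Javidi 2016).

Let $\mathcal M[a]$ be the set of instances in $\mathcal M$ whose unique lex-optimal arm is $a$. Let $\operatorname{sep}(\mu)$ be the distance from $\mu$ to $\bigcup_{b\ne a_*}\mathcal M[b]$. Since $\mathcal C_\lambda$ is closed, this distance is positive in $\mathcal M_\lambda$ whenever $a_*$ is unique.

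**Algorithm 2: FadeTrack with Playoff (FadeTrack-PO)**

1. Take $\eta\in(0,\frac12)$ and an integer $n_0\ge1$ with $Kn_0\le\eta T$. Run FadeTrack until the clock reads $T'=T-Kn_0$.
2. If some arm has vote at least $(1-\eta)T'$, recommend it and let the sampling continue to clock time $T$.
3. Otherwise pull every arm $n_0$ more times, obtaining sample means $\bar r$. Recommend an arm minimizing $\operatorname{dist}(\bar r,\mathcal M[a])$.
4. Spend any remaining pulls arbitrarily.

**Theorem 4.** *Suppose $(B,E)$ is feasible. For every $\mu\in\mathcal M$ and $L\ge0$, with probability at least $1-e^{-L}$, FadeTrack-PO satisfies, for all $i\in[m]$,*

$$R^i\le B^i_\mu(\phi(L))+2K+Kn_0\min\Big\{1,\frac{2\phi(L)}{\eta E(\mu)}\Big\},$$

*where the minimum is 1 if $E(\mu)=0$. Moreover,*

$$\mathbb P_\mu(\hat a\ne a_*)\le\exp\big(-\phi^{-1}((1-2\eta)E(\mu))\big)+2^{Km/2}e^{-n_0\operatorname{sep}(\mu)^2/16}.$$

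**Corollary 1.** *Fix a class in which every instance has a unique lex-optimal arm and $\operatorname{sep}(\mu)>0$. Consider guarantees*

$$B^i_\mu(L)=a^i(\mu)T^\alpha+g^i(\mu)T^\gamma L,\qquad E(\mu)=h(\mu)T^\beta,$$

*with positive coefficients, $0<\gamma<\alpha$ and $0<\beta<1$. Allow each coefficient to be multiplied by a factor that tends to 1 as $T\to\infty$ for each fixed $\mu$. Up to such factors, the guarantee is attainable if and only if it is feasible.*

## 5 Interactions among Objectives

We now solve the game on $\mathcal M_\lambda$ for worst-case bounds $B^i_\mu(L)=A_i+G_iL$, with $A_i,G_i>0$ and $E\equiv0$. Here $A_i$ bounds the typical regret, and $G_i$ is the price of each further unit of confidence. Put

$$\Lambda_i=\big(1+\lambda^2+\dots+\lambda^{2(i-1)}\big)^{1/2},\qquad\Lambda_0=0,$$

and define a symmetric matrix $H$ by

$$H_{ii}=\tfrac12,\qquad H_{ij}=H_{ji}=\Lambda_j(\Lambda_i+\lambda\Lambda_{i-1})\quad(i>j).$$

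**Theorem 5.** *On $\mathcal M_\lambda$ the following hold.*

*(a) If $A_iG_j\ge(K-1)TH_{ij}$ for all $i,j$, then the guarantee is feasible.*

*(b) There is a constant $c=c(m,\lambda)$ such that feasibility implies*

$$A_iG_j\ge(K-1)\big(T-c(A_i+A_j)\big)H_{ij}\qquad(|i-j|\le1).$$

*(c) Fix $K,m,\lambda$, and let $T\to\infty$ and $\delta\to0$. Suppose an algorithm, possibly tuned to $\delta$, satisfies $\mathbb P_\mu(R^i>b_i)\le\delta$ for all $\mu$ and $i$, where $0<b_i=o(T)$. Then*

$$b_ib_j\ge\big(\tfrac12-o(1)\big)(K-1)TH_{ij}\log(1/\delta)\qquad(|i-j|\le1).$$

**Corollary 2.** *Fix $K,m,\lambda$, and let $A_i=o(T)$ and $G_i\log T=o(A_i)$. Suppose that $m\le2$, or that $A_i/\Lambda_i$ and $G_i/\Lambda_i$ are nonincreasing in $i$. Then the bounds $(1+o(1))(A_i+G_iL)$ are attainable, uniformly over $L\ge0$ and $\mathcal M_\lambda$, if and only if*

$$A_iG_j\ge(1-o(1))(K-1)TH_{ij}\qquad(|i-j|\le1).$$

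**Remark 4.** For one objective the frontier is $AG=(K-1)T/2$. For two objectives it is described completely by

$$A_1G_1,\ A_2G_2\ \ge\ \tfrac12(K-1)T,\qquad A_1G_2,\ A_2G_1\ \ge\ \big(\lambda+\sqrt{1+\lambda^2}\big)(K-1)T.$$

Small typical regret on one objective thus forces a heavy tail on the other. This persists at $\lambda=0$, where the objectives never conflict. For a common bound, a second objective then doubles the smallest product $AG$, and further objectives add nothing.

**Remark 5.** Let $m\ge2$. The profile $(A_i,G_i)=\Lambda_i(A,G)$ is the Euclidean counterpart of that of Xue et al. (2025), and its frontier is $AG=(1+\lambda\Lambda_{m-1}/\Lambda_m)(K-1)T$. A bound common to all objectives has frontier $AG=H_{m,m-1}(K-1)T$.

For a single confidence level $L=\log(1/\delta)\gg\log T$, take $A_i=b_i/2$ and $G_i=b_i/(2L)$. Parts (a) and (c) then determine the attainable $b_i$ within a factor $\sqrt8+o(1)$, under the same condition on the profile as in Corollary 2.

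## 6 Conclusion and Future Work

At high confidence, a one-round game decides which concave regret bounds are attainable. It also decides the identification exponent within a sharp factor of two, and exactly in the regime of Corollary 1. Under the lexicographic trade-off assumption, it yields explicit constraints that couple adjacent objectives.

Three questions remain. We have no closed form for general non-monotone profiles when $m\ge3$. Bounds tuned to a single $\delta$ fall outside the exact criterion, and Theorem 5 treats them only up to a constant. Finally, we do not address the cost of computing the solution map $\pi$.

## Appendix A: Proof of Theorem 1

Write $\nu_s,w_s,J_s$ for the estimate, allocation and vote at clock time $s$. Define

$$D_s=D_{w_s}(\nu_s,\mu),\qquad\mathcal D=\int_0^T D_s\,ds.$$

If a playoff stops the clock, put $D_s=0$ afterwards. The following lemma is the main estimate. All technical lemmas are proved in Appendix F.

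**Lemma 1.** *For both algorithms, $\mathbb E_\mu e^{(1-\varepsilon)\mathcal D}\le e^\Gamma$. Consequently $\mathbb P_\mu(\mathcal D\ge x)\le e^{-\phi^{-1}(x)}$ for every real $x$.*

When the clock stops, $\int w_s(a)\,ds=n(a)+q(a)$ with $0\le q(a)<1$. So fewer than $K$ pulls remain. Using $|\Delta^i_\mu|\le1$, then (2), then Jensen's inequality,

$$R^i-2K\le\int_0^T\Delta^i_\mu(w_s)\,ds\le\frac1T\int_0^TB^i_\mu(TD_s)\,ds\le B^i_\mu(\mathcal D).\tag{3}$$

By Lemma 1, $\mathcal D<\phi(L)$ with probability at least $1-e^{-L}$. This proves the regret bound.

Whenever $J_s\ne a_*$, (2) gives $D_s\ge E(\mu)/T$. Hence

$$\mathcal D\ge\frac{E(\mu)}T\sum_{a\ne a_*}v(a).\tag{4}$$

If $\hat a\ne a_*$, then $v(a_*)\le T/2$, so $\mathcal D\ge E(\mu)/2$. Lemma 1 completes the proof. $\square$

## Appendix B: Proof of Theorem 2

We use a change of measure that allows conditioning on the recommendation.

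**Lemma 2.** *Fix an algorithm, and let $\mathbb P_\mu$ be its law under $\mu$ with standard Gaussian noise. Let $\mathbb Q$ be its law when $r_t\sim N(\nu_t(a_t),I)$, where $\nu_t\in\mathcal U$ is determined by the past. Put $\mathcal I=\frac12\sum_t\|\nu_t(a_t)-\mu(a_t)\|^2$. For every $\varepsilon>0$ and every event $F$ with $\mathbb Q(F)>0$, the law $\mathbb Q_F=\mathbb Q(\cdot\mid F)$ satisfies*

$$\log\frac1{\mathbb P_\mu(F)}\le\mathrm{KL}(\mathbb Q_F\|\mathbb P_\mu)\le(1+\varepsilon)\,\mathbb E_{\mathbb Q_F}\mathcal I+\Big(1+\frac1\varepsilon\Big)\log\frac1{\mathbb Q(F)}.$$

Take an algorithm that attains $(B,E)$, fix $\nu\in\mathcal U$, and let $\mathbb Q=\mathbb P_\nu$. Choose $J$ such that $F=\{\hat a=J\}$ has $\mathbb Q(F)\ge1/K$. Let $w_a=\mathbb E_{\mathbb Q_F}N_a/T$, where $N_a$ counts the pulls of $a$. The pair $(w,J)$ does not depend on $\mu$.

Now fix $\mu\in\mathcal M$ and put $x=TD_w(\nu,\mu)=\mathbb E_{\mathbb Q_F}\mathcal I$. Since $T\ge K\ge2$,

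$$\Big(1+\frac1\varepsilon\Big)\log K+\log\frac1\varepsilon\le\frac{2\log K+1}{\varepsilon}\le\Gamma.$$

Lemma 2 therefore gives

$$\mathrm{KL}(\mathbb Q_F\|\mathbb P_\mu)+\log\frac1\varepsilon\le(1-\varepsilon)\phi(x).\tag{5}$$

If $J\ne a_*(\mu)$, then $\mathbb P_\mu(F)\le e^{-E(\mu)}$. Lemma 2 and (5) give $E(\mu)\le\phi(x)$, which is the identification constraint.

For the regret constraint, regard $R^i=\sum_aN_a\Delta^i_\mu(a)$ as a function of the pulls, and let

$$Z=\inf\{L\ge0:R^i\le B^i_\mu(L)\}.$$

Attainability says that $\mathbb P_\mu(Z>L)\le e^{-L}$. Hence $Z$ is almost surely finite and $\mathbb E_\mu e^{(1-\varepsilon)Z}\le1/\varepsilon$. The variational inequality $\mathbb E_Qf\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^f$, together with (5), yields $\mathbb E_{\mathbb Q_F}Z\le\phi(x)$. By continuity, concavity and monotonicity of $B^i_\mu$,

$$T\Delta^i_\mu(w)=\mathbb E_{\mathbb Q_F}R^i\le\mathbb E_{\mathbb Q_F}B^i_\mu(Z)\le B^i_\mu(\phi(x)).\qquad\square$$

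## Appendix C: Proof of Theorem 3

**The class.** Fix an integer $k\ge2$ and a power of two $n\ge8k^4$. Let $h_1,\dots,h_n\in\{\pm1\}^n$ be the orthogonal rows of a Hadamard matrix. We describe means in rescaled units: the value $x$ stands for the mean $\frac12+\tau x$, where $\tau=1/(4k)$. The *cost* of an arm is the squared difference between two such values.

The arms are a block $X$ of $n$ arms, a block $Y$ of $n$ arms, an $n\times n$ grid, and two answer arms named 0 and 1. For $p,q\in[n]$ there are two instances.

- In $\mu^{0,p,q}$, block $X$ equals $h_p$ and block $Y$ is zero. Row $p$ of the grid equals $k$, and the rest of column $q$ equals $-k$.
- In $\mu^{1,p,q}$, block $X$ is zero and block $Y$ equals $h_q$. Column $q$ of the grid equals $-k$, and the rest of row $p$ equals $k$.

All other grid entries are zero. In $\mu^{\sigma,p,q}$, answer arm $\sigma$ has value $k+1/k$ and the other answer arm has value $k$. Thus $\sigma$ is the unique best arm.

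**Feasibility.** Fix any $\nu$. Call row $p$ *close* if $\|\nu_X-h_p\|^2/n<1-1/k$. With $u_p=\langle\nu_X,h_p\rangle/n$, orthogonality gives

$$\|\nu_X-h_p\|^2/n=1-2u_p+\|u\|^2.$$

A close row has $2u_p>\|u\|^2+1/k\ge2\|u\|/\sqrt k$, and so $u_p^2>\|u\|^2/k$. Hence fewer than $k$ rows are close. Define close columns in the same way using block $Y$.

Suppose every row of the grid has an entry where $\nu\le0$. Take $J=1$. Spread weight $1-1/k$ evenly over $X$, put weight $1/k^2$ on one such entry in each close row, and place the rest arbitrarily. The weighted cost against $\mu^{0,p,q}$ is at least $(1-1/k)^2$ if $p$ is not close, and at least 1 if it is.

Otherwise some row is entirely positive, so every column has a positive entry. The symmetric construction works with $J=0$. The regret constraint is vacuous, so the guarantee is feasible with $c=\frac{\tau^2}2(1-1/k)^2$.

**Unattainability.** Define an adaptive Gaussian environment $\mathbb Q_{p,q}$ in which both answer arms always have value $k$. All other arms have value zero until one of the blocks has been pulled $\lceil T/2\rceil$ times.

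- If $X$ gets there first, *reveal $p$*: from then on $X$ equals $h_p$ and row $p$ equals $k$.
- If $Y$ gets there first, *reveal $q$*: from then on $Y$ equals $h_q$ and column $q$ equals $-k$.

Nothing else changes. We bound the total cost of the pulls against both $\mu^{0,p,q}$ and $\mu^{1,p,q}$.

First consider the blocks. If $p$ is revealed, their cost against $\mu^{0,p,q}$ comes only from the first $\lceil T/2\rceil$ pulls of $X$, at 1 each. Those same pulls are free against $\mu^{1,p,q}$, and every other block pull costs at most 1. The case where $q$ is revealed is symmetric. If neither is revealed, the two costs are the numbers of pulls of $X$ and of $Y$. In every case both costs are at most $\lceil T/2\rceil$.

The answer arms cost at most $T/k^2$ in total.

Call a grid pull *special* if it lies in row $p$ while $p$ is unrevealed, or in column $q$ while $q$ is unrevealed. Special pulls cost at most $4k^2$, and other grid pulls are free. Draw $p$ and $q$ independently and uniformly. The likelihood of a history does not depend on an unrevealed index, so that index remains uniform given the history. The expected number of special pulls is therefore at most $2T/n$. Hence for some fixed $(p,q)$, their expected cost is at most $8k^2T/n\le T/k^2$.

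For this pair, choose $\sigma\in\{0,1\}$ such that $F=\{\hat a\ne\sigma\}$ has $\mathbb Q_{p,q}(F)\ge\frac12$. Conditioning on $F$ at most doubles the expected special cost. Lemma 2 with $\varepsilon=T^{-1/2}$ gives

$$\log\frac1{\mathbb P_{\mu^{\sigma,p,q}}(\hat a\ne\sigma)}\le\frac{\tau^2}2\Big(\frac12+\frac3{k^2}\Big)T+O(\sqrt T).$$

The ratio of this rate to $c$ is $(\frac12+3/k^2)/(1-1/k)^2$, which is at most $\frac12+\eta$ for large $k$. $\square$

## Appendix D: Proofs of Theorem 4 and Corollary 1

Since $B^i_\mu\ge0$, inequality (3) still bounds the regret outside the playoff if the clock stops at $T'$. A playoff occurs only if the arms other than $a_*$ hold more than $\eta T'\ge\eta T/2$ votes. By (4), this forces $\mathcal D\ge\eta E(\mu)/2$. The playoff therefore adds at most $Kn_0\min\{1,2\mathcal D/(\eta E(\mu))\}$ to the regret. Lemma 1 gives the regret bound.

If Step 2 recommends a wrong arm, (4) gives $\mathcal D\ge(1-\eta)^2E(\mu)\ge(1-2\eta)E(\mu)$. Lemma 1 bounds the probability of this event.

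If Step 3 recommends a wrong arm, the triangle inequality gives $\|\bar r-\mu\|\ge\operatorname{sep}(\mu)/2$. Given that a playoff starts, $\sqrt{n_0}(\bar r-\mu)$ satisfies (1) in dimension $Km$. Inequality (8) below, with $y=0$ and $\beta=2$, gives $\mathbb E e^{n_0\|\bar r-\mu\|^2/4}\le2^{Km/2}$. Markov's inequality yields the second error term. This proves Theorem 4.

For Corollary 1, take $\varepsilon=\eta=1/\log T$ and $n_0=\lceil T^\beta\log T\rceil$, which are admissible for large $T$. Then $\phi(L)=(1+o(1))L+O(\log^2T)$. For fixed $\mu$, applying $\phi$ to $L$ or $\phi^{-1}$ to $E(\mu)$ changes each coefficient by a factor $1+o(1)$. Theorem 2 thus gives necessity.

The playoff adds $O(\log^2T)\phi(L)$ to the regret bound and $e^{-\omega(T^\beta)}$ to the error probability. Both are negligible, as is $2K$. Theorem 4 thus gives sufficiency. $\square$

## Appendix E: Proofs of Theorem 5 and Corollary 2

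The matrix $H$ comes from the following sharp inequality for the cone.

**Lemma 3.** *For all $d,d'\in\mathcal C_\lambda$ and $i,j\in[m]$,*

$$\frac{d_i}{\Lambda_i}+\frac{d'_j}{\Lambda_j}\le\sqrt{\frac{2H_{ij}}{\Lambda_i\Lambda_j}}\ \|d+d'\|.$$

*If $|i-j|\le1$, there are $d,d'\in\mathcal C_\lambda$ with $d_i,d'_j>0$, with $d+d'\ge0$ coordinatewise, and with $2d_id'_j=H_{ij}\|d+d'\|^2$.*

**Part (a).** The argument combines a fixed point with a Cauchy–Schwarz step in the spirit of the information ratio (Russo and Van Roy 2016). Fix $\nu$. For each arm $a$ define

$$f_a(w)=\max_{\mu,\,i}\ \big\{\Delta^i_\mu(w)-A_i/T-G_iD_w(\nu,\mu)\big\},$$

where $\mu$ ranges over the compact set of instances with $\mu(a)-\mu(b)\in\mathcal C_\lambda$ for all $b$. Each $f_a$ is continuous. We need $w$ with $f_a(w)\le0$ for all $a$.

Write $f_a^+=\max\{f_a,0\}$. By Brouwer's theorem, the map

$$w_a\mapsto\frac{w_a+f_a^+(w)}{1+\sum_bf_b^+(w)}$$

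has a fixed point $w$, at which $f_a^+(w)=w_a\sum_bf_b^+(w)$. If the sum is zero, we are done. Otherwise $f_a(w)>0$ for every arm in the support of $w$, and we derive a contradiction. All sums below run over this support.

Let $(\mu_a,i_a)$ attain $f_a(w)$, and set

$$\theta_a=1/\Lambda_{i_a},\qquad d^{ab}=\mu_a(a)-\mu_a(b),\qquad u_{ab}=\|\mu_a(b)-\nu(b)\|,\qquad D_a=\tfrac12\sum_bw_bu_{ab}^2.$$

Multiply $f_a(w)>0$ by $w_a\theta_a$ and sum over $a$:

$$\sum_{a<b}w_aw_b\big(\theta_ad^{ab}_{i_a}+\theta_bd^{ba}_{i_b}\big)>\sum_aw_a\theta_a\big(A_{i_a}/T+G_{i_a}D_a\big).\tag{6}$$

Let $h_{ab}=(2\theta_a\theta_bH_{i_ai_b})^{1/2}$. The triangle inequality gives $\|d^{ab}+d^{ba}\|\le u_{aa}+u_{ab}+u_{bb}+u_{ba}$. By Lemma 3, the left side of (6) is at most $\sum_aS_a$, where

$$S_a=w_a\sum_{b\ne a}w_bh_{ab}(u_{aa}+u_{ab}).$$

If $w_a=1$, then $S_a=0$. Otherwise $(u_{aa}+u_{ab})^2\le u_{aa}^2/(1-w_a)+u_{ab}^2/w_a$, and therefore

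$$w_a^2\sum_{b\ne a}w_b(u_{aa}+u_{ab})^2\le2w_aD_a.$$

The Cauchy–Schwarz and arithmetic–geometric mean inequalities now give

$$S_a\le\Big(2w_aD_a\sum_{b\ne a}w_bh_{ab}^2\Big)^{1/2}\le w_a\theta_aG_{i_a}D_a+\sum_{b\ne a}w_b\theta_b\frac{H_{i_bi_a}}{G_{i_a}}.$$

By assumption, $H_{i_bi_a}/G_{i_a}\le A_{i_b}/((K-1)T)$. When we sum over $a$, each $b$ appears at most $K-1$ times. So $\sum_aS_a$ is at most the right side of (6), which is a contradiction.

**Part (b).** Take the pair $d,d'$ from Lemma 3, scaled so that all coordinates lie in $[-\frac12,\frac12]$. Let $o=(\frac12,\dots,\frac12)$ and $g\in(0,1]$. Define $\nu(1)=o$ and $\nu(b)=o-gd$ for $b\ne1$. Let $\mu_b$ be obtained from $\nu$ by moving arm $b$ to $o+gd'$.

Nonnegative vectors belong to $\mathcal C_\lambda$. Hence $\nu$ and $\mu_b$ lie in $\mathcal M_\lambda$, with lex-optimal arms 1 and $b$. For every $w$,

$$\Delta^i_\nu(w)=(1-w_1)gd_i,\qquad\Delta^j_{\mu_b}(w)\ge w_1gd'_j,\qquad D_w(\nu,\mu_b)=\frac{w_bg^2d_id'_j}{H_{ij}}.\tag{7}$$

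Take $g=1$ and let $w$ solve (2) at $\nu$. The constraint for the instance $\nu$ gives $T(1-w_1)\le A_i/d_i$. So some $b\ne1$ has $Tw_b\le A_i/((K-1)d_i)$. The constraint for $\mu_b$ then gives

$$\Big(T-\frac{A_i}{d_i}\Big)d'_j\le A_j+\frac{A_iG_j\,d'_j}{(K-1)H_{ij}}.$$

Dividing by $d'_j$ proves (b).

**Part (c).** Put $x=b_i/d_i$ and $y=b_j/d'_j$. By exchanging $(i,d)$ with $(j,d')$, we may assume $x\le y$. Let $\varepsilon=\sqrt\delta$ and $g=(1+\varepsilon)(x+y)/T$, which is at most 1 for large $T$.

By (7), the event $F=\{T-N_1\le x/g\}$ has $\mathbb P_\nu(F)\ge1-\delta$. Choose $b\ne1$ with $\mathbb E_\nu[N_b\mid F]\le x/(g(K-1))$. On $F$, the regret $R^j$ under $\mu_b$ is at least $(Tg-x)d'_j>b_j$. Hence $\mathbb P_{\mu_b}(F)\le\delta$. Lemma 2 and (7) give

$$\log\frac1\delta\le(1+\varepsilon)\frac{xg\,d_id'_j}{(K-1)H_{ij}}+o(1)\le(1+\varepsilon)^2\frac{2b_ib_j}{(K-1)TH_{ij}}+o(1).$$

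This completes the proof of Theorem 5.

**Corollary 2.** Let $\varepsilon\to0$ slowly enough that $G_i\Gamma=o(A_i)$. Composing with $\phi$ then changes $A_i$ and $G_i$ by factors $1+o(1)$. Necessity follows from Theorem 2 and part (b).

For sufficiency, first multiply all coefficients by a common factor $1+o(1)$, so that the inequalities for $|i-j|\le1$ hold exactly. When $m\le2$ there are no other pairs. Under monotonicity, for $i>j$,

$$A_iG_j\ge\frac{\Lambda_j}{\Lambda_{i-1}}A_iG_{i-1}\ge(K-1)T\frac{\Lambda_j}{\Lambda_{i-1}}H_{i,i-1}=(K-1)TH_{ij},$$

and likewise for $A_jG_i$. Part (a) and Theorem 1 now apply. The term $2K$ is negligible, because $A_iG_i\ge T/2$ and $G_i=o(A_i)$ force $A_i\to\infty$. $\square$

## Appendix F: Proof of Technical Lemmas

**Proof of Lemma 1.** Suppose $\xi\in\mathbb R^m$ satisfies (1), and let $\beta>1$ and $y\in\mathbb R^m$. For an independent standard Gaussian vector $\zeta$, we have $e^{\|x\|^2/(2\beta)}=\mathbb E_\zeta e^{\langle\zeta,x\rangle/\sqrt\beta}$. Applying (1) and evaluating a Gaussian integral,

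$$\mathbb E\,e^{\|y+\xi\|^2/(2\beta)}\le\mathbb E_\zeta\,e^{\langle\zeta,y\rangle/\sqrt\beta+\|\zeta\|^2/(2\beta)}=\Big(\frac\beta{\beta-1}\Big)^{m/2}e^{\|y\|^2/(2(\beta-1))}.\tag{8}$$

Let $z_{a,k}$ be the error $\hat\nu(a)-\mu(a)$ after $k$ updates of arm $a$. Define

$$\Phi=\sum_a\bigg[\frac{1-\varepsilon}2\sum_{k=0}^{n(a)-1}\|z_{a,k}\|^2+\frac{1+\varepsilon n(a)}2\|z_{a,n(a)}\|^2-\frac m2\sum_{k=1}^{n(a)}\log\Big(1+\frac1{\varepsilon k}\Big)\bigg].$$

Consider the $n$-th update of arm $a$, and put $\beta=1+\varepsilon n$ and $z=z_{a,n-1}$. Clipping cannot increase the distance to $\mu(a)$, so $\|z_{a,n}\|\le\|(\beta-1)z+\xi\|/\beta$. By (8),

$$\mathbb E\big[e^{\beta\|z_{a,n}\|^2/2}\mid\text{past}\big]\le\Big(1+\frac1{\varepsilon n}\Big)^{m/2}e^{\varepsilon n\|z\|^2/2}.$$

Since $(1-\varepsilon)+\varepsilon n=1+\varepsilon(n-1)$, the process $e^\Phi$ is a supermartingale along the updates. Initially $\Phi\le Km/8$. The total number of updates is a stopping time bounded by $T$, so at the end $\mathbb E e^\Phi\le e^{Km/8}$.

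Each successive estimate of an arm is in force while that arm accumulates at most one unit of credit. Therefore $\mathcal D\le\frac12\sum_a\sum_{k=0}^{n(a)}\|z_{a,k}\|^2$. Using $\sum_{k\le T}\log(1+1/(\varepsilon k))\le\log(eT)/\varepsilon$, we obtain

$$(1-\varepsilon)\mathcal D\le\Phi+\frac{Km}{2\varepsilon}\log(eT).$$

This proves $\mathbb E e^{(1-\varepsilon)\mathcal D}\le e^\Gamma$. Markov's inequality gives $\mathbb P(\mathcal D\ge\phi(L))\le e^{-(1+\varepsilon)L}\le e^{-L}$ for $L\ge0$. For $L<0$ the bound $e^{-L}$ is trivial. $\square$

**Proof of Lemma 2.** The first inequality is data processing applied to the event $F$. For the second,

$$\log\frac{d\mathbb Q}{d\mathbb P_\mu}=\mathcal I+M,\qquad M=\sum_t\big\langle\nu_t(a_t)-\mu(a_t),\ r_t-\nu_t(a_t)\big\rangle,$$

so $\mathrm{KL}(\mathbb Q_F\|\mathbb P_\mu)=\log(1/\mathbb Q(F))+\mathbb E_{\mathbb Q_F}[\mathcal I+M]$. Also $\mathbb E_{\mathbb Q}e^{\varepsilon M-\varepsilon^2\mathcal I}=1$. Restricting this expectation to $F$ and applying Jensen's inequality gives $\mathbb E_{\mathbb Q_F}[\varepsilon M-\varepsilon^2\mathcal I]\le\log(1/\mathbb Q(F))$. Substituting the resulting bound on $\mathbb E_{\mathbb Q_F}M$ proves the lemma. $\square$

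**Proof of Lemma 3.** Let $s=d+d'$ and $\sigma_r=\|(s_1,\dots,s_r)\|$, with $\sigma_0=0$. Note that $\Lambda_r^2=1+\lambda^2\Lambda_{r-1}^2$. We claim that

$$\max\{d_r,d'_r\}\le s_r+\lambda\Lambda_{r-1}\sigma_{r-1}\le\Lambda_r\sigma_r.\tag{9}$$

The second inequality is Cauchy–Schwarz. The first holds for $r=1$ because $d_1,d'_1\ge0$. For $r\ge2$ we have $d_r=s_r-d'_r\le s_r+\lambda\max_{l<r}d'_l$, and symmetrically for $d'_r$. Since $\Lambda_l\sigma_l$ is nondecreasing in $l$, (9) follows by induction.

For $i=j$, the asserted inequality is $s_i\le\|s\|$. By symmetry it remains to treat $i>j$. Put $c_i=\lambda\Lambda_{i-1}/\Lambda_i$, so that $\Lambda_i^{-2}+c_i^2=1$. By (9) and Cauchy–Schwarz,

$$\frac{d_i}{\Lambda_i}+\frac{d'_j}{\Lambda_j}\le\frac{s_i}{\Lambda_i}+(1+c_i)\sigma_{i-1}\le\sqrt{2(1+c_i)}\,\|s\|.$$

This is the assertion, because $H_{ij}=\Lambda_i\Lambda_j(1+c_i)$.

For the extremal pairs, let $e_r$ be the unit vectors. If $i=j$, take $d=d'=e_i$. If $\{i,j\}=\{k-1,k\}$, define $\ell_0=0$ and $\ell_r=e_r+\lambda\ell_{r-1}$. Then $\|\ell_r\|=\Lambda_r$ and $\langle\ell_k,\ell_{k-1}\rangle=c_k\Lambda_k\Lambda_{k-1}$. Set

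$$s=\frac{\ell_k}{\Lambda_k}+\frac{\ell_{k-1}}{\Lambda_{k-1}}\ge0,\qquad x_r=\langle\ell_r,s\rangle\ge0,$$

so that $x_0=0$ and $x_r=s_r+\lambda x_{r-1}$. Define

$$(d_r,d'_r)=\begin{cases}(x_r,\,-\lambda x_{r-1}),&r\equiv i\pmod2,\\(-\lambda x_{r-1},\,x_r),&\text{otherwise.}\end{cases}$$

Then $d+d'=s$. In both vectors the first coordinate is nonnegative, and every negative coordinate equals $-\lambda$ times its predecessor. Hence $d,d'\in\mathcal C_\lambda$. Finally, $d_i=\Lambda_i(1+c_k)$, $d'_j=\Lambda_j(1+c_k)$ and $\|s\|^2=2(1+c_k)$. This gives $2d_id'_j=H_{ij}\|s\|^2$. $\square$
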